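# Local Weak Limits of Network Equilibria without a Coalescence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibria of locally convergent economic networks with bounded monotone nonexpansive responses. Amini and Wu (2026) proved that the empirical equilibrium distribution converges, assuming that lower and upper iterations coalesce at the limiting root. We determine when random shocks make this assumption automatic. For arbitrary nonnegative weights, coalescence holds for all responses within the given bounds and all independent atomless shocks if and only if the limit is *non-amplifying*, a condition that excludes strict linear subsolutions. Under moment assumptions on the response bounds, the condition covers Eisenberg–Noe systems, balanced exposure networks, and symmetric games with spectral norm at most one. On non-amplifying limits with arbitrarily dependent shocks, convergence holds after all but countably many common shifts of the shocks. We also show that coalescence is necessary for convergence along every sequence with a given local limit.

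## 1 Introduction

In payment systems and network games, each agent responds to a shock and to a weighted sum of the states of its counterparties. The response is often capped, but passes changes on one for one below the cap. A bank in default, for example, pays out every additional unit it receives. Such responses are nonexpansive but not contractive.

Their equilibria need not be determined by local information. On a directed cycle of length $n$, consider $x_i=\min\{1,(x_{i+1}+\epsilon)_+\}$. The unique equilibrium is identically one if $\epsilon=1/n$ and identically zero if $\epsilon=-1/n$, although the two sequences have the same local limit. Amini and Wu (2026, Theorem 4.2) exclude this behavior by assuming that the least and greatest equilibria of the limit agree at its root. This *root coalescence* is a property of the solutions of an infinite nonlinear system, and their criterion for it requires a branching-process limit on which influence decays geometrically.

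We therefore ask: *on which networks does randomness in the shocks, however small, suffice to make equilibrium a local quantity?*

The answer is a condition on the weights and response bounds. The proof rests on a comparison. Raising enough shocks moves the entire interval of equilibrium values at a vertex almost above its former position. A bounded state space cannot hold many long intervals with little overlap, so the interval is short with positive probability. A zero–one argument along a Markov chain on the network then shows that it is a point.

### 1.1 Related Literature

The closest work is Amini and Wu (2026), whose framework and sandwich argument we use. Their weights are row-normalized. Their Proposition 5.2 gives coalescence on multitype trees whose weighted offspring operator has spectral radius below one. Under row normalization this decay comes from leaves, so the criterion does not apply when every agent has a counterparty.

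For finite networks, uniqueness of clearing payments goes back to Eisenberg and Noe (2001), and Acemoglu et al. (2015) prove generic uniqueness with senior outside obligations. Massai et al. (2022) characterize uniqueness in saturated linear networks of spectral radius at most one and show that it fails only on a null set of shocks. The cycle above shows that finite uniqueness does not imply locality.

Local limits of interacting processes are developed by Lacker et al. (2023) and Fraiman et al. (2023), and those of games by Neuman and Tuschmann (2026a,b). On trees, coalescence is related to endogeny (Aldous and Bandyopadhyay 2005). Csóka (2026) characterizes the stationary monotone recursions on regular trees that are limits of endogenous ones. We allow cycles and unbounded in-degrees, and we compare all equilibria.

Several ideas below have precedents. Monotone comparison of extremal states as a field varies is classical for spin systems (Lebowitz and Martin-Löf 1972). Uniqueness caused by weak disorder is the rounding phenomenon of Aizenman and Wehr (1990), and a related effect of noise at criticality appears in the divisible sandpile (Levine et al. 2016). Our use of ordered ranges is in the spirit of the splitting condition of Dubins and Freedman (1966). Section 4.3 uses a Doob transform and an argument of the type behind the Hopf decomposition (Krengel 1985).

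### 1.2 Primary Contributions

Theorem 4.1 removes both root coalescence and row normalization from the hypotheses of the nonexpansive limit theorem of Amini and Wu. It assumes instead a non-amplifying limit, together with independent atomless shocks or a generic common shift. Shocks with atoms are covered if they are uniformly nondegenerate and no finite set of vertices has spectral radius at least one.

For row-substochastic weights and a common response bound, Theorem 4.2 dispenses with non-amplification. Generic shifts then need no further assumption. Independent shocks need, in addition to the conditions above, uniform nondegeneracy and bounded out-degrees.

Theorem 4.3 shows that non-amplification is the exact condition for coalescence under all admissible responses and atomless shocks. Theorem 4.4 treats non-amplifying row-substochastic networks with discrete marks and independent, uniformly nondegenerate shocks. There the least and greatest equilibria converge even when coalescence is false.

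Section 2 presents the model, and Section 3 defines the conditions on the limit. Section 4 states and proves the limit theorems. Section 5 gives criteria for non-amplification and bounds on recursion depth, and Section 6 concludes. Appendix A contains three lemmas on local convergence.

## 2 Model and Examples

Let $G=(V,E)$ be a finite or countable directed graph with finite out-degrees. Each edge has a weight $W_{vu}>0$, and $W_{vu}=0$ off $E$. Row sums are unrestricted unless stated otherwise. Vertex $v$ has a shock $\epsilon_v\in\mathbb R$ and a response $f_v\in\mathsf F_{\rm ne}$, the class of bounded, nonnegative, nondecreasing, 1-Lipschitz functions. Its *envelope* is $B_v:=\sup f_v$. An equilibrium is a fixed point of
$$
(Tx)_v:=f_v\big((Wx)_v+\epsilon_v\big),\qquad (Wx)_v:=\sum_uW_{vu}x_u .
$$

Set $x^{-,k}:=T^k0$ and $x^{+,k}:=T^kB$. These iterates increase and decrease, respectively, to the least and greatest equilibria $x^-$ and $x^+$ (Amini and Wu 2026, Proposition 4.8, which does not use normalization). All of them are nondecreasing in $\epsilon$. Their values at $v$ depend only on the *forward component* of $v$, the subnetwork reachable from $v$.

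**Example 2.1 (Payment clearing).** Let institution $j$ owe $\bar p_j$ in total, a fraction $\Pi_{ji}$ of it to $i$. Let $\epsilon_i$ be a net external cash flow of either sign. Clearing vectors are the equilibria for $W_{ij}=\Pi_{ji}$ and $f_i(z)=\min\{\bar p_i,z_+\}$. Column sums are at most one, so $W$ is nonexpansive on $\ell^1$. We do not require, as Amini and Wu do, that each institution's interbank claims be at most its total liabilities.

**Example 2.2 (Capped network games).** A linear-quadratic game with complementarities $W$ and actions in $[0,B_i]$ has best responses $f_i(z)=\min\{B_i,z_+\}$. If $W$ is symmetric with largest eigenvalue at most one, it is nonexpansive on $\ell^2$.

**Example 2.3 (Balanced exposures).** Suppose exposures satisfy $\pi_i:=\sum_jC_{ij}=\sum_jC_{ji}$, as on any undirected graph, and reset $\pi_i=1$ at isolated vertices. The row-normalized matrix $W_{ij}=C_{ij}/\pi_i$ is nonexpansive on $\ell^1(\pi)$.

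## 3 Marked Networks and Local Convergence

A vertex carries the mark $(\tau_v,\epsilon_v,f_v)$, where the type $\tau_v$ lies in a Polish space $\mathcal T$ and $\mathsf F_{\rm ne}$ has the uniform metric. An edge carries its weight in $(0,\infty)$. Let $\mathcal G$ be the space of rooted marked networks up to isomorphism, each identified with the forward component of its root $o$.

The depth-$r$ neighborhood consists of the set $V_r$ of vertices within directed distance $r$ of $o$ and the edges leaving $V_{r-1}$. We use the metric $d_{\rm loc}=\sum_{r\ge0}2^{-r-1}d_r$. Here $d_r$ is the largest distance between corresponding marks, truncated at one and minimized over isomorphisms of the depth-$r$ neighborhoods, and $d_r=1$ if there is no isomorphism. The space $\mathcal G$ is Polish (Amini and Wu 2026, Proposition A.1).

For a random network $G_n$ on $[n]$, let $\mathcal P_n$ be the empirical law of its $n$ rootings. We write $\mathcal P_n\overset{\mathbb P}{\Rightarrow}\mathcal P$ if $\langle\mathcal P_n,h\rangle\to\langle\mathcal P,h\rangle$ in probability for all $h\in C_b(\mathcal G)$. Normalization is continuous, so convergence with exposure marks, as in Amini and Wu, implies convergence with weight marks.

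**Definition 3.1 (Profile).** A *profile* is a Borel map $H$ on $\mathcal G$. For a vertex $v$ of $\xi\in\mathcal G$, write $H_v:=H(\xi_v)$, where $\xi_v$ is the forward component of $v$ rooted at $v$.

Profiles correspond to the action rules of Neuman and Tuschmann (2026b). Examples are $B$, $x^{\pm,k}$ and $x^\pm$. We build further profiles by taking limits, by taking countable sums and infima over finite tuples of vertices, and by integrating independent shocks. These operations preserve Borel measurability.

**Definition 3.2 (Non-amplification).** A real profile $F$ is *self-amplifying* for $\mathcal P$ if, almost surely (a.s.), every vertex $v$ satisfies
$$
0\le F_v\le B_v,\qquad\text{and}\qquad (WF)_v>F_v\ \text{ whenever }F_v>0 .
$$
The law $\mathcal P$ is *non-amplifying* if every self-amplifying profile has $F_o=0$ a.s.

The condition fails, for instance, when $B\equiv1$ and all row sums exceed one. Section 5.1 verifies it for the examples above.

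**Definition 3.3 (Independent shocks).** A *respecification* of $\mathcal P$ is given by two profiles: $f'$, with values in $\mathsf F_{\rm ne}$ and $\sup f'_v\le B_v$, and $\zeta$, with values in the probability laws on $\mathbb R$. Sample $\xi\sim\mathcal P$, replace each $f_v$ by $f'_v$, and draw new shocks independently with laws $\zeta_v$. The respecification is *atomless* if a.s. every $\zeta_v$ is atomless. We say that $\mathcal P$ *has independent shocks* if the respecification with $f'=f$ has law $\mathcal P$ for some $\zeta$ that ignores the shock marks.

For independent $e,e'\sim\zeta_v$, define
$$
\sigma_v:=\max\{s\in[0,1]:\mathbb P(e'-e\ge s)\ge s\}.
$$
Then $\sigma_v>0$ unless $\zeta_v$ is a point mass. In particular, nonconstant i.i.d. shocks have $\inf_v\sigma_v>0$. A *critical set* is a finite set of vertices on which the restriction of $W$ is irreducible with spectral radius at least one.

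## 4 Equilibrium and Risk Limits

Root coalescence means that $x_o^-=x_o^+$ a.s., and the common value is denoted $x_o^\star$. We say that *the equilibrium limit holds* if root coalescence holds and every measurable selection $x^\star(n)$ of finite-network equilibria satisfies
$$
\frac1n\sum_{i=1}^n\delta_{(\tau_i(n),\,x_i^\star(n))}\overset{\mathbb P}{\Rightarrow}\operatorname{Law}(\tau_o,x_o^\star).
$$
We consider two conditions on the limiting shocks.

- **(S1) Atomless shocks.** $\mathcal P$ has independent shocks, and a.s. every $\zeta_v$ is atomless.
- **(S2) Nondegenerate shocks.** $\mathcal P$ has independent shocks, and a.s. $\inf_v\sigma_v>0$ and there is no critical set.

**Theorem 4.1 (Non-amplifying equilibrium limit).** *Let $(G_n)$ be finite networks with nonnegative weights and responses in $\mathsf F_{\rm ne}$. Assume:*

- **(C1) Marked local convergence.** *$\mathcal P_n\overset{\mathbb P}{\Rightarrow}\mathcal P$, with $\mathcal P$ deterministic.*
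- **(C2) Non-amplification.** *$\mathcal P$ is non-amplifying.*

*Then:*

*(i) For all but countably many $t\in\mathbb R$, the equilibrium limit holds after $t$ is added to every shock.*

*(ii) Under (S1) or (S2), the equilibrium limit holds for the given shocks.*

The next theorem shows that (C2) can be omitted for row-substochastic weights, given some uniformity.

**Theorem 4.2 (Row-substochastic equilibrium limit).** *Assume (C1). Suppose that a.s. the limit has row sums at most one and $\sup_vB_v<\infty$.*

*(i) The conclusion of Theorem 4.1(i) holds.*

*(ii) Assume also (S1) or (S2), and that a.s. the out-degrees are bounded and $\inf_v\sigma_v>0$. Then the equilibrium limit holds.*

Both root coalescence and non-amplification are necessary in the following senses.

**Theorem 4.3 (Necessity).**

*(i) Assume (C1) and suppose root coalescence fails. Then the finite-network shocks can be modified so that (C1) still holds with the same $\mathcal P$, while the empirical laws of some equilibrium selection do not converge.*

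*(ii) A law $\mathcal P$ is non-amplifying if and only if every atomless respecification of $\mathcal P$ has root coalescence.*

*(iii) If (C1) holds and (C2) fails, some sequence of finite networks converges to an atomless respecification of $\mathcal P$ and has equilibria whose empirical laws do not converge.*

When shocks have atoms, critical sets can destroy coalescence. With discrete marks, the extremal equilibria still converge.

**Theorem 4.4 (Extremal limits without coalescence).** *Assume (C1) and (C2). Suppose $\mathcal P$ has independent shocks and, a.s., $\inf_v\sigma_v>0$ and row sums at most one. Suppose the shocks, responses and edge weights of all finite and limiting networks lie in fixed closed discrete subsets of their mark spaces. Then, for each sign,*
$$
\frac1n\sum_{i=1}^n\delta_{(\tau_i(n),\,x_i^\pm(n))}\overset{\mathbb P}{\Rightarrow}\operatorname{Law}(\tau_o,x_o^\pm).
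$$

**Remark 4.5 (Scope).** Independence is required only in the limit, and the shocks may have arbitrarily small support. Some randomness or genericity is needed, as the cycle in Section 1 shows. The spectral criterion of Amini and Wu needs neither, so it is not subsumed. Their contractive theorem allows unbounded responses and is not considered here.

### 4.1 Monotone Bounds and Common Shifts

The passage from the limit to finite networks is the argument of Amini and Wu, which we record in the form we need.

**Lemma 4.6 (Sandwich).** *Assume (C1). Let $a^k,b^k$ be continuous profiles whose root values converge a.s. to the same $z_o$. If $z(n)$ is measurable and $a^k\le z(n)\le b^k$ on $G_n$ for all $k$, then $n^{-1}\sum_i\delta_{(\tau_i(n),z_i(n))}\overset{\mathbb P}{\Rightarrow}\operatorname{Law}(\tau_o,z_o)$. In particular, root coalescence implies the equilibrium limit.*

*Proof.* For bounded Lipschitz $g$,
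$$
|g(\tau_i,z_i)-g(\tau_i,a_i^k)|\le\min\{2\|g\|_\infty,\operatorname{Lip}(g)|b_i^k-a_i^k|\}.
$$
The right side and $g(\tau,a^k)$ are bounded continuous profiles. Average over $i$, let $n\to\infty$ using (C1), and then let $k\to\infty$ using bounded convergence. For the last assertion use $x^{\pm,k}$, which are continuous by Lemma A.1. ∎

A *monotone pair* on a fixed network consists of two Borel, nondecreasing maps $\epsilon\mapsto y^\pm(\epsilon)$ such that $y^-(\epsilon)\le y^+(\epsilon)$ are equilibria for every $\epsilon\in\mathbb R^V$. Its *gap* is $\Delta:=y^+-y^-$. Except in the proof of Theorem 4.4, the pair is $x^\pm$.

**Lemma 4.7 (Overlap).** *Let $\epsilon\le\epsilon'$, $h:=\epsilon'-\epsilon$ and $D:=(y^+(\epsilon)-y^-(\epsilon'))_+$. Then*
$$
D\le\Delta(\epsilon),\qquad D\le(WD-h)_+ . \tag{1}
$$
*In particular, $\Delta\le W\Delta$.*

*Proof.* The first inequality follows from $y^-(\epsilon')\ge y^-(\epsilon)$. For the second, subtract the equilibrium equations and use $f(a)-f(b)\le(a-b)_+$. ∎

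*Proof of Theorems 4.1(i) and 4.2(i).* Fix $s<t$ and set $D:=(x^+(\epsilon+s)-x^-(\epsilon+t))_+$. By (1), this profile is self-amplifying, so (C2) gives $D_o=0$ a.s. Under the hypotheses of Theorem 4.2, $\sup D$ is finite and (1) gives $\sup D\le(\sup D-(t-s))_+$, so again $D_o=0$.

The functions $a^\pm(t):=\mathbb E\arctan x_o^\pm(\epsilon+t)$ therefore satisfy $a^-(s)\le a^+(s)\le a^-(t)$ for $s<t$. They agree at every continuity point of the monotone function $a^-$, and root coalescence holds at those points. A common shift is continuous on $\mathcal G$, so it preserves local convergence, and Lemma 4.6 applies. ∎

### 4.2 Independent Shocks on a Fixed Network

Fix a network, a monotone pair, and independent shocks with laws $\zeta_v$ and $\sigma_v>0$. A *gauge* $(F,S)$ consists of a deterministic function $F:V\to[0,\infty)$ and a set $S\subseteq\{F>0\}$ such that:

- $\Delta\le F$ a.s.;
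- $WF\le F$ on $S$;
- if $v\in S$, $W_{vu}>0$ and $F_u>0$, then $u\in S$.

Let $(X_k)$ be the Markov chain on $S$ with kernel $q(v,u):=W_{vu}F_u/F_v$, killed with the remaining probability and independent of the shocks. Write $\mathbf E_v$ for expectation over the chain started at $v$, and $\mathsf L$ for the event that it is never killed. Functions of the chain are zero after killing. By Lemma 4.7, the relative gap $U:=\Delta/F\in[0,1]$ satisfies $U\le qU$ on $S$.

Suppose that $\epsilon\le\epsilon'$ and $\Delta(\epsilon)\le F$, and take $D,h$ as in Lemma 4.7. Then $d:=D/F\le1$ on $S$. Where $d>0$, (1) gives $d+h/F\le qd$. Hence $(1+h/F)d\le qd$ throughout $S$. Iterating and using $\prod_k(1+a_k)\ge1+\sum_ka_k$ for $a_k\ge0$, we obtain
$$
\frac{D_v}{F_v}\le\mathbf E_v\Big[\mathbf 1_{\mathsf L}\Big(1+\sum_{k\ge0}\frac{h_{X_k}}{F_{X_k}}\Big)^{-1}\Big],\qquad v\in S. \tag{2}
$$
Let $\kappa_v(A)$ denote the right side of (2) for $h=\sigma\mathbf 1_A$. The next lemma bounds from below the probability of a small gap, even after conditioning on other shocks.

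**Lemma 4.8 (Resampling).** *Let $v\in S$, and let $A_1,\dots,A_m\subseteq S$ and $K\subseteq V$ be pairwise disjoint finite sets. Put $A:=\bigcup_jA_j$. Then, a.s.,*
$$
\mathbb P\Big(U_v\le\frac{B_v}{(m+1)F_v}+\max_j\kappa_v(A_j)\ \Big|\ \epsilon_K\Big)\ge\frac1{m+1}\prod_{u\in A}\sigma_u .
$$

*Proof.* Let $\epsilon'$ be an independent copy of $\epsilon$. For $0\le j\le m$, let $\epsilon^j$ equal $\epsilon'$ on $A_1\cup\dots\cup A_j$ and $\epsilon$ elsewhere. Given $\epsilon_K$, each $\epsilon^j$ has the same law as $\epsilon$. In particular, $\Delta(\epsilon^j)\le F$ a.s.

The event $\{\epsilon'_u-\epsilon_u\ge\sigma_u\text{ for all }u\in A\}$ is independent of $\epsilon_K$ and has probability at least $\prod_{u\in A}\sigma_u$. On this event $\epsilon^j-\epsilon^{j-1}\ge\sigma\mathbf 1_{A_j}$, so (2) gives
$$
\sum_{j=0}^m\Delta_v(\epsilon^j)
=y_v^+(\epsilon^m)-y_v^-(\epsilon^0)+\sum_{j=1}^m\big(y_v^+(\epsilon^{j-1})-y_v^-(\epsilon^j)\big)
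\le B_v+F_v\sum_{j=1}^m\kappa_v(A_j).
$$
At least one of the $m+1$ configurations therefore satisfies the stated bound on $U_v$. A conditional union bound completes the proof. ∎

Recurrent states are handled under the following condition.

- **(R)** Either every $\zeta_v$ is atomless, or $\sigma_*:=\inf_v\sigma_v>0$ and $\Delta=0$ a.s. on every critical set.

**Lemma 4.9 (Recurrent states).** *Under (R), $\Delta_w=0$ a.s. at every recurrent state $w$ of the chain.*

*Proof.* Suppose first that $\zeta_w$ is atomless. Fix all other shocks, and regard $y^\pm$ as functions of $a=\epsilon_w$. For almost every such choice, $\Delta(a)\le F$ on a set of $a$ of full $\zeta_w$-measure. If $a<a'$ lie in this set, the sum in (2) for the chain started at $w$ is infinite, so $y_w^+(a)\le y_w^-(a')$. The open intervals $(y_w^-(a),y_w^+(a))$ are thus disjoint. Only countably many are nonempty, and so $\Delta_w=0$ a.s.

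Now assume the second alternative. If the class of $w$ is finite, the restriction of $W$ to it is diagonally similar to an irreducible stochastic matrix. The class is then critical, and (R) gives the claim.

If the class is infinite, fix $m$ and a finite set $K$. Choose $m$ distinct states $u$ of the class outside $K$. Each has $\kappa_w(\{u\})=0$, so Lemma 4.8 gives
$$
\mathbb P\big(\Delta_w\le B_w/(m+1)\mid\epsilon_K\big)\ge\sigma_*^m/(m+1).
$$
As $K\uparrow V$, the left side tends to the indicator of the event by Lévy's zero–one law. The event therefore has probability one for every $m$. ∎

For $\eta>0$ and $v\in S$, define
$$
N_\eta(v):=\inf\ (m+1)\prod_{u\in A_1\cup\dots\cup A_m}\sigma_u^{-1},
$$
with $\inf\emptyset=\infty$. The infimum runs over $m\ge1$ and disjoint finite sets $A_1,\dots,A_m$ of states accessible from $v$ such that
$$
B_v\le\eta(m+1)F_v,\qquad \max_j\kappa_v(A_j)\le\eta .
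$$

**Proposition 4.10 (Transient chains).** *Suppose all states of $S$ are transient, and let $v\in S$. Suppose that for every rational $\eta>0$ the chain from $v$ satisfies $\liminf_kN_\eta(X_k)<\infty$ a.s. on $\mathsf L$. Then $\Delta_v=0$ a.s.*

*Proof.* For finite $K\subseteq V$, let $g_K(u)$ be the probability that the chain from $u$ ever visits $K$. Since $\kappa_u(A\setminus K)\le\kappa_u(A)+g_K(u)$, Lemma 4.8 applied to the sets $A_j\setminus K$ yields
$$
\mathbb P\big(U_u-g_K(u)\le2\eta\mid\epsilon_K\big)\ge1/N_\eta(u)\qquad\text{a.s.} \tag{3}
$$
The process $g_K(X_k)$ is a nonnegative supermartingale. Its mean is the probability of a visit to $K$ at time $k$ or later, which tends to zero by transience. Thus $g_K(X_k)\to0$ a.s. For almost every $\epsilon$, the process $U_{X_k}$ is a bounded submartingale. It has a limit $Z$, which vanishes off $\mathsf L$, and $U_v\le\mathbf E_vZ$.

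Fix a rational $\eta>0$. By Fubini's theorem, almost every path in $\mathsf L$ has three properties:

- $U_{X_k}\to Z$ for almost every $\epsilon$;
- $g_K(X_k)\to0$ for every finite $K$;
- $N_\eta(X_k)\le M$ along a subsequence, for some finite $M$.

Fix such a path, so that $Z$ is a function of $\epsilon$ alone. Apply the conditional reverse Fatou lemma to (3) along the subsequence. It gives $\mathbb P(Z\le2\eta\mid\epsilon_K)\ge1/M$ a.s., where $M$ does not depend on $K$. Letting $K\uparrow V$ shows that $Z\le2\eta$ a.s. Since $\eta$ is arbitrary, $Z=0$ a.s., and hence $U_v=0$ a.s. ∎

*Proof of Theorem 4.2(ii).* Fix the limiting network apart from its shocks. Condition (R) holds by (S1) or (S2). Let $d$ bound the out-degrees, and let $B_*:=\sup_vB_v$. Suppose that $S:=\{v:\mathbb P(\Delta_v>0)>0\}$ is nonempty. Then $(B_*\mathbf 1_S,S)$ is a gauge, and all its states are transient by Lemma 4.9.

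Given $\eta$, choose integers $m\ge1/\eta$ and $L\ge B_*/(\eta\sigma_*)$. For $v\in S$, let $A_j$ be the set of accessible states whose graph distance from $v$ lies in $[(j-1)L,jL)$. On $\mathsf L$, the distance of the chain from $v$ is a.s. unbounded and increases by at most one per step. The chain therefore visits each $A_j$ at least $L$ times, so $\kappa_v(A_j)\le\eta$. It follows that
$$
N_\eta(v)\le(m+1)\,\sigma_*^{-(d+1)^{mL}}\qquad\text{for all }v\in S .
$$
Proposition 4.10 gives $\Delta=0$ a.s. on $S$, a contradiction. Thus $S$ is empty, and Lemma 4.6 applies. ∎

### 4.3 From Non-Amplification to Coalescence

Without uniform bounds, non-amplification supplies both a gauge and the hypothesis of Proposition 4.10.

**Proposition 4.11 (Vanishing gap).** *Let $\mathcal P$ be non-amplifying. Consider a respecification and a monotone pair given by profiles of the respecified network. If (R) holds for almost every $\xi\sim\mathcal P$, then $\Delta_o=0$ a.s.*

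*Proof.* Let $F_v$ be the essential supremum of $\Delta_v$ over the new shocks, given $\xi$. This is a profile of $\xi$ with $0\le F\le B$, and $F\le WF$ by Lemma 4.7. Suppose that $\mathbb P(F_o>0)>0$. On $S_+:=\{F>0\}$ define
$$
\theta_v:=\frac{(WF)_v}{F_v}\ge1,\qquad Q(v,u):=\frac{W_{vu}F_u}{(WF)_v}.
$$
The kernel $Q$ is stochastic on $S_+$, and in this proof $(X_k)$ is its chain. For every nonnegative function $\phi$,
$$
W(F\phi)=\theta F\,Q\phi\qquad\text{on }S_+ . \tag{4}
$$
Functions on $S_+$ are extended by zero.

**Step 1: The chain can reach a gauge.** Set
$$
\psi:=1\wedge(\theta-1),\qquad\chi:=\sum_{k\ge0}2^{-k-1}Q^k\psi\in[0,1],
$$
so that $2\chi=\psi+Q\chi$. The set $S:=\{v\in S_+:\chi_v=0\}$ is closed for the chain, and $\theta=1$ on it. Hence $(F,S)$ is a gauge, and its kernel $q$ is the restriction of $Q$.

Let $S'$ be the set of states from which $S$ is inaccessible. It is also closed, and $\chi>0$ on it. On $S'$,
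$$
\theta\,Q(1+\chi)\ge1+\psi+Q\chi=1+2\chi>1+\chi .
$$
By (4), the profile $\tfrac12F(1+\chi)\mathbf 1_{S'}$ is self-amplifying, so it vanishes at the root. Thus, a.s. on $\{F_o>0\}$, some state of $S$ is accessible from $o$.

**Step 2: Positive profiles have divergent sums.** Let $h$ be a real profile that is a.s. positive on $S_+$. Put $\phi_v:=\mathbf E_v\exp(-\sum_kh_{X_k})$. Then $Q\phi=e^h\phi$, so $F\phi$ is self-amplifying by (4). Consequently, a.s. on $\{F_o>0\}$, the chain from $o$ satisfies
$$
\sum_{k\ge0}h_{X_k}=\infty . \tag{5}
$$

We deduce that every finite nonnegative profile $N$ satisfies, in the same sense,
$$
\liminf_kN_{X_k}<\infty . \tag{6}
$$
Work under the joint law of $\xi$ and the chain, conditioned on $F_o>0$. On the event $\{N_{X_k}\to\infty\}$, let $L_j$ be the number of $k$ with $\lfloor N_{X_k}\rfloor=j$, and set $L_j=0$ elsewhere. Each $L_j$ is finite, so there are constants $c_j>0$ with $\mathbb P(c_jL_j>2^{-j})\le2^{-j}$. By Borel–Cantelli, $\sum_jc_jL_j<\infty$ a.s. Applying (5) to $h=c_{\lfloor N\rfloor}$ shows that the event is null.

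Neither (5) nor (6) depends on an initial segment of the path. Both therefore hold for the chain started at any state accessible from $o$.

**Step 3: The gap vanishes on the gauge.** Since $F>0$ on $S$, Lemma 4.9 shows that every state of $S$ is transient. Let $v\in S$ be accessible from $o$, and let $K$ be finite. By (5) with $h=\sigma/F$ and by transience, the chain from $v$ satisfies
$$
\sum_{k:\,X_k\notin K}\sigma_{X_k}/F_{X_k}=\infty\qquad\text{a.s.}
$$
Hence $\kappa_v(A)\to0$ as the finite set $A$ exhausts the accessible states outside $K$. We can therefore choose successively any number of disjoint finite sets with $\kappa_v(A_j)\le\eta$. This proves $N_\eta(v)<\infty$ for every such $v$.

For each rational $\eta>0$, apply (6) to the profile that equals $N_\eta$ on $S\cap\{N_\eta<\infty\}$ and zero elsewhere. Proposition 4.10 then gives $\Delta_v=0$ a.s. at the accessible state $v\in S$ found in Step 1. This contradicts $F_v>0$. ∎

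*Proof of Theorem 4.1(ii).* Under (S1) or (S2), $\mathcal P$ is a respecification of itself, and the pair $x^\pm$ satisfies (R). Apply Proposition 4.11 and Lemma 4.6. ∎

*Proof of Theorem 4.4.* Let $I_r$ be the set of vertices whose forward component has at most $r$ vertices. Define $y^{r,k}:=T^k(x^+\mathbf 1_{I_r})$. No edge leaves $I_r$, so $y^{r,0}\le y^{r,1}$. Hence $y^{r,k}$ is nondecreasing in both indices and bounded by $x^+$. Since $y^{r,r}\le Ty^{r,r}\le y^{r+1,r+1}$, the limit $y:=\lim_ry^{r,r}$ is an equilibrium. It is a profile, is nondecreasing in $\epsilon$, and equals $x^+$ on $\bigcup_rI_r$.

An irreducible substochastic matrix of spectral radius one is stochastic. Thus no edge leaves a critical set, and every critical set lies in $\bigcup_rI_r$. The monotone pair $(y,x^+)$ therefore satisfies (R), and Proposition 4.11 gives $y_o=x_o^+$ a.s.

The value $y_o^{r,r}$ is determined by the shocks, responses and weights in the depth-$2r$ neighborhood. It is locally constant on the closed subspace of $\mathcal G$ where these marks lie in the given discrete sets. By Tietze's theorem, it agrees there with a continuous profile. Lemma 4.6 applied to $y^{r,r}\le x^+(n)\le x^{+,r}$ proves the claim for $x^+$.

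For $x^-$, start from the vector that equals $x^-$ on $I_r$ and $B$ elsewhere, and reverse the inequalities. ∎

### 4.4 Necessity of the Conditions

The first construction turns a late iterate into an exact equilibrium by a small change of shocks.

*Proof of Theorem 4.3.* (i) Fix a sign and set $\beta^k:=W(x^{\pm,k}-x^{\pm,k+1})$. Then $x^{\pm,k+1}$ is an equilibrium for the shocks $\epsilon+\beta^k$. This change moves a rooted network by at most
$$
e_k:=\sum_{r\ge0}2^{-r-1}\Big(1\wedge\max_{v\in V_r}|\beta^k_v|\Big)
$$
in $d_{\rm loc}$. By Lemma A.1, $e_k$ is bounded and continuous. It tends to zero pointwise because the iterates converge.

For fixed $k$, (C1) gives $\langle\mathcal P_n,e_k\rangle\to\langle\mathcal P,e_k\rangle$ and convergence of the empirical law of $x^{\pm,k+1}(n)$ to $\operatorname{Law}(x_o^{\pm,k+1})$, both in probability. Let $k_n\to\infty$ slowly enough. Then $\langle\mathcal P_n,e_{k_n}\rangle\to0$ in probability, so the modified networks converge to $\mathcal P$. The empirical laws of their equilibria $x^{\pm,k_n+1}(n)$ converge to $\operatorname{Law}(x_o^\pm)$. These two laws differ, since $x_o^-\le x_o^+$ and the inequality is strict with positive probability. Use one sign for even $n$ and the other for odd $n$.

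(ii) One direction is Proposition 4.11. For the other, let $F$ be self-amplifying with $\mathbb P(F_o>0)>0$. Let $s_v:=(WF)_v-F_v$ when this is positive, and $s_v:=1$ otherwise. Take $f'_v(z):=\min\{B_v,z_+\}$, and let $\zeta_v$ be uniform on $[-s_v,0]$.

The new shocks are nonpositive, so $x^-=0$. Wherever $F_v>0$ we have $(WF)_v+\epsilon_v\ge F_v$, and hence $F\le TF$. By induction $F\le T^kB$ for all $k$, so $x^+\ge F$. Root coalescence fails.

(iii) By Lemma A.2, the respecification just constructed is a limit of finite networks. Apply (i) to that sequence. ∎

### 4.5 Risk Functionals

For a loss map $\ell:\mathcal T\times\mathbb R\to\mathbb R$, let $\eta_n$ be the empirical law of $\ell(\tau_i(n),x_i^\star(n))$, and let $\eta_\infty:=\operatorname{Law}(\ell(\tau_o,x_o^\star))$. We use the bound
$$
|\mathrm{CVaR}_\alpha(\nu)-\mathrm{CVaR}_\alpha(\nu')|\le\mathcal W_1(\nu,\nu')/(1-\alpha) \tag{7}
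$$
for compactly supported laws, where $\mathcal W_1$ is the Wasserstein distance (Amini and Wu 2026, Section 4.4).

**Corollary 4.12 (Risk convergence).** *If the equilibrium limit holds and $\ell$ is bounded and continuous, then $\eta_n\overset{\mathbb P}{\Rightarrow}\eta_\infty$, and $\mathrm{CVaR}_\alpha(\eta_n)\to\mathrm{CVaR}_\alpha(\eta_\infty)$ in probability for $\alpha\in(0,1)$.*

*Proof.* Push the joint empirical law forward by $\ell$. On a compact interval, weak convergence is equivalent to $\mathcal W_1$ convergence, so (7) applies. ∎

## 5 Non-Amplification Criteria and Approximation Bounds

### 5.1 Bounded Influence and Non-Amplification

Non-amplification holds when long-range influence stays bounded in the following sense. It need not decay.

**Proposition 5.1 (Bounded influence).** *Suppose there are a profile $w>0$, a measure $\nu$ on $\mathcal G$, an exponent $p\in[1,\infty)$ and a constant $M$ such that $B\in L^p(\nu)$ and*
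$$
\mathbb E[w_o(W^kH)_o]\le M\|H\|_{L^p(\nu)}
$$
*for all $k\ge1$ and all nonnegative profiles $H$. Then $\mathcal P$ is non-amplifying.*

*Proof.* Let $F$ be self-amplifying. Put $g:=WF-F$ and $H^\delta:=B\,\mathbf 1\{0<g<\delta F\}$. Almost surely, $g\ge0$ and $F\le g/\delta+H^\delta$ at every vertex. Since $F\le W^jF$, telescoping gives
$$
F\le\frac1k\sum_{j=1}^kW^jF\le\frac{W^{k+1}B}{k\delta}+\frac1k\sum_{j=1}^kW^jH^\delta .
$$
Evaluate at the root, multiply by $w_o$, take expectations, and let $k\to\infty$. This yields $\mathbb E[w_oF_o]\le M\|H^\delta\|_{L^p(\nu)}$. The right side tends to zero as $\delta\downarrow0$, by dominated convergence. ∎

**Corollary 5.2 (Verifiable criteria).** *Each of the following implies (C2).*

*(a) Condition (C1) holds, and there are a continuous profile $\pi>0$, an exponent $p\in[1,\infty)$ and a constant $M$ such that $\mathbb E[\pi_oB_o^p]<\infty$ and, a.s., $\|W(n)^k\|_{\ell^p(\pi)\to\ell^p(\pi)}\le M$ for all $n,k$.*

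*(b) The limit is a multitype branching tree with root-type law $\mu$ and $\mathbb EB_o<\infty$, and the operator $(T_Wh)(s):=\mathbb E[\sum_uW_{ou}h(\tau_u)\mid\tau_o=s]$ is well defined and power bounded on $L^1(\mu)$.*

In (b), branching means that, given a vertex's type, its outgoing weights and its children's types, the subtrees of the children are independent and follow $\mathcal P$ conditioned on the root type.

*Proof.* For (a), Lemma A.3 and Jensen's inequality give the hypothesis of Proposition 5.1 with $w=\pi^{1/p}$ and $d\nu=\pi\,d\mathcal P$. For (b), set $\widehat H(s):=\mathbb E[H_o\mid\tau_o=s]$. Induction gives $\mathbb E(W^kH)_o=\int T_W^k\widehat H\,d\mu\le M\,\mathbb EH_o$, where $M$ bounds the norms of the powers. Take $w=1$, $p=1$ and $\nu=\mathcal P$. ∎

Part (a) covers Example 2.1 when $\mathbb E\bar p_o<\infty$ and Example 2.2 when $\mathbb EB_o^2<\infty$. It covers Example 2.3 when $\pi$ is recorded in the type and $\mathbb E[\pi_oB_o]<\infty$. In part (b), power boundedness is automatic for row-normalized weights and finitely many types of positive mass, because $T_W$ is then a substochastic matrix. This includes spectral radius one, which the criterion of Amini and Wu excludes.

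### 5.2 Two Limits without Coalescence

The first example shows that Theorem 4.4 applies where root coalescence fails.

**Example 5.3 (Two-point shocks).** Take undirected Erdős–Rényi graphs of fixed positive mean degree, with weights $1/\deg(i)$, response $\min\{1,z_+\}$, and independent shocks uniform on $\{-\frac12,\frac12\}$. They converge locally in probability to a marked Poisson tree (van der Hofstad 2024), and Corollary 5.2(a) applies with $\pi=\deg\vee1$. An isolated edge with opposite shocks has the equilibria $(a+\frac12,a)$ for $0\le a\le\frac12$. Root coalescence therefore fails, but Theorem 4.4 gives limits for both extremal equilibria.

The second shows that the degree bound in Theorem 4.2(ii) cannot be dropped.

**Example 5.4 (Growing out-degrees).** Consider the tree whose level-$k$ vertices have $d_k:=\lceil256\log(k+2)\rceil$ children, each with weight $1/d_k$. Take the response $\min\{1,z_+\}$ and independent shocks uniform on $[-\frac1{16},\frac1{16}]$.

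Fix the states at level $R$ to $c\in\{\frac14,\frac34\}$, solve toward the root, and let $m_k$ be the mean state at level $k$. If $m_{k+1}\in[\frac18,\frac78]$, truncation occurs at a level-$k$ vertex only when the average of its children differs from $m_{k+1}$ by more than $\frac1{16}$. By Hoeffding's inequality, this has probability at most $2e^{-d_k/128}\le2(k+2)^{-2}$. Truncation changes the state by at most $\frac1{16}$, so
$$
|m_k-m_{k+1}|\le\tfrac18(k+2)^{-2}.
$$
By induction, every $m_k$ lies within $\frac18$ of $c$. Both root values lie between $x_o^{-,R}$ and $x_o^{+,R}$. Letting $R\to\infty$ gives $\mathbb E[x_o^+-x_o^-]\ge\frac14$.

This law is a limit of finite networks. Cut the tree at level $R$, add copies of the root with the same children until they form a fraction $1-o(1)$ of the vertices, and apply Lemma A.2(i).

### 5.3 Recursion-Depth Approximation Bounds

The same comparison gives truncation bounds that are uniform over networks.

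**Proposition 5.5 (Network-independent truncation).** *Consider networks with row sums at most one and envelopes at most $B_*$.*

*(i) For every shock vector, vertex $v$ and $k\ge1$,*
$$
\int_{\mathbb R}\big(x_v^{+,k}(\epsilon+t)-x_v^{-,k}(\epsilon+t)\big)\,dt\le\frac{B_*^2}{k},
$$
*and this bound is attained.*

*(ii) Fix $d$ and an atomless law $\zeta$. For i.i.d. shocks with law $\zeta$, we have $\mathbb E[x_v^{+,k}-x_v^{-,k}]\to0$ uniformly over all such networks with out-degrees at most $d$ and all their vertices.*

*Proof.* (i) Put $\delta:=B_*/k$ and $M_j:=\sup_u(x_u^{+,j}(\epsilon+t)-x_u^{-,j}(\epsilon+t+\delta))_+$. Then $M_0\le B_*$ and $M_{j+1}\le(M_j-\delta)_+$, so $M_k=0$. The integrand is therefore at most $a(t+\delta)-a(t)$, where $a(t):=x_v^{-,k}(\epsilon+t)$ is nondecreasing with values in $[0,B_*]$. The integral is thus at most $\delta B_*$. On a directed cycle with unit weights, zero shocks and response $\min\{B_*,z_+\}$, the integrand is $(B_*-k|t|)_+$, which gives equality.

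(ii) Let $\tilde x^k$ be the iteration started from the constant $B_*$, so that $\tilde x^{k+1}\le x^{+,k}\le\tilde x^k$. If the claim fails, there are $c>0$ and rooted networks $G_j$ with $\mathbb E[\tilde x_o^j-x_o^{-,j}]\ge c$.

Pass to a subsequence along which the shape of every finite neighborhood stabilizes, the weights converge in $[0,1]$, and the responses converge locally uniformly. Delete the edges of limiting weight zero. By monotonicity in $k$ and bounded convergence, the limiting network has $\mathbb E[\tilde x_o^k-x_o^{-,k}]\ge c$ for every $k$. The proof of Theorem 4.2(ii) applies to this fixed network and gives $x_o^+=x_o^-$ a.s., a contradiction. ∎

Part (i) gives a bound valid at every network size. Suppose the shocks contain a common additive term that is independent of the other data and has density at most $g_*$. Suppose also that $\ell$ is $L_\ell$-Lipschitz in the state. Let $\eta_n^k$ be the empirical loss law of $x^{-,k}(n)$. For the networks of Proposition 5.5 and every equilibrium selection, (7) gives
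$$
\mathbb E\big|\mathrm{CVaR}_\alpha(\eta_n)-\mathrm{CVaR}_\alpha(\eta_n^k)\big|\le\frac{L_\ell\,g_*B_*^2}{(1-\alpha)k}.
$$

## 6 Conclusion

For bounded monotone nonexpansive responses, non-amplification is the exact condition under which all independent atomless shocks force root coalescence. Under moment assumptions it follows from norm bounds on the finite networks, so equilibrium and risk limits extend to systems with cycles and with no decay of linear influence. With arbitrary shocks on such limits, at most countably many common shifts are exceptional.

Two questions remain open. Proposition 5.5(ii) gives no explicit rate for purely idiosyncratic shocks. Our comparison also relies on the Lipschitz bound, so it does not cover discontinuous responses such as those created by default costs.

## Appendix A: Technical Details for Local Convergence

**Lemma A.1 (Continuity).** *If $H$ is a continuous real profile, so are $WH$ and $\max_{v\in V_r}|H_v|$. The profiles $x^{\pm,k}$ are continuous.*

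*Proof.* If $\xi^j\to\xi$, there are $r_j\to\infty$ and isomorphisms $\phi_j$ of the depth-$r_j$ neighborhoods that move all marks by $o(1)$. Each fixed-depth neighborhood of a vertex $v$ of $\xi$ lies in a fixed-depth neighborhood of $o$. Hence $\xi^j_{\phi_j(v)}\to\xi_v$, which proves the first assertion. The second follows by induction, since $f\mapsto\sup f$ and $(f,z)\mapsto f(z)$ are continuous. ∎

**Lemma A.2 (Realization by finite networks).**

*(i) If the expected empirical rooted laws of random finite networks $\Gamma_j$, of deterministic sizes, converge weakly to $\mathcal P'$, then some sequence satisfies (C1) with limit $\mathcal P'$.*

*(ii) Under (C1), such networks exist for the respecification $\mathcal P'$ in the proof of Theorem 4.3(ii).*

*Proof.* (i) Choose $j(n)\to\infty$ with $|\Gamma_{j(n)}|\le\sqrt n$ for large $n$. Take $\lfloor n/|\Gamma_{j(n)}|\rfloor$ independent disjoint copies of $\Gamma_{j(n)}$, and add at most $\sqrt n$ isolated vertices. The empirical average of a bounded continuous function has the correct limiting mean and vanishing variance.

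(ii) The new shocks can be written as $-s_vY_v$, with $Y_v$ independent and uniform on $[0,1]$. Let $\mathcal P^+$ be the law of $\xi_v$, where $\xi\sim\mathcal P$, $R$ is an independent geometric variable, and $v$ is uniform on $V_R$. Choose continuous profiles $s^j$ that converge to $s$ almost everywhere for $\mathcal P^+$. Then a.s. $s_v^j\to s_v$ at every vertex, so the laws $\mathcal P'_j$ obtained with shocks $-s_v^jY_v$ converge to $\mathcal P'$.

For fixed $j$, the proof of Lemma A.1 shows that the law of the re-marked network depends weakly continuously on $\xi$. The expected empirical laws of the re-marked $G_n$ therefore converge to $\mathcal P'_j$. A diagonal sequence gives the claim. ∎

**Lemma A.3 (Transfer of norm bounds).** *Under the hypotheses of Corollary 5.2(a), every nonnegative profile $H$ satisfies*
$$
\mathbb E[\pi_o(W^kH)_o^p]\le M^p\,\mathbb E[\pi_oH_o^p].
$$

*Proof.* Write $H=(g/\pi)^{1/p}$, and suppose first that $g$ is bounded and continuous. For every $c>0$,
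$$
\langle\mathcal P_n,\,c\wedge\pi(W^kH)^p\rangle\le M^p\langle\mathcal P_n,g\rangle .
$$
By Lemma A.1 and (C1), we may let $n\to\infty$ and then $c\to\infty$. Monotone convergence extends the inequality to lower semicontinuous $g$ with values in $[0,\infty]$.

Finally, write a nonnegative integrable Borel function as $g=\sum_ic_i\mathbf 1_{A_i}$ with $c_i>0$. By outer regularity of $\mathcal P$, the $A_i$ can be enlarged to open sets with an arbitrarily small increase in the integral. The resulting function is lower semicontinuous and dominates $g$ everywhere. Since $W$ is monotone, the inequality for $g$ follows. ∎
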